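\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\def\P{{\mathcal P}}
\def\K{{\mathcal K}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sE{{\mathsf E}}
\def\R{{\mathbb R}}
\def\uJ{\underline{J}}
\def\oJ{\overline{J}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Discrete-time average-cost mean-field games on Polish spaces\\ without minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

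\begin{document}
\maketitle

\begin{abstract}
We remove the minorization condition from the existence theory of discrete-time average-cost mean-field games on Polish spaces. We assume a continuous cost, a weakly continuous transition probability, and Lyapunov conditions that allow unbounded costs and noncompact action spaces. A stationary mean-field equilibrium then exists if, for each fixed state-measure, the optimal average cost does not depend on the initial state. This holds, in particular, if no stationary policy has two invariant probability measures. In general, we obtain an approximate equilibrium whose error is at most the span of the optimal average cost. The bound is sharp: every bounded-cost control problem in our class with positive span can be embedded in a game that has no equilibrium and nearly attains it. Finally, suppose that the cost is bounded and the dynamics depend on the population in a way that is uniformly continuous in total variation. If the equilibrium attracts the population flow in time average, uniformly on compact sets, then its policy is an approximate Nash equilibrium of large finite games.
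\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns stationary equilibria of discrete-time mean-field games in which each agent minimizes a long-run average cost. Such an equilibrium consists of a policy and a state distribution. The policy is optimal when the population is frozen at that distribution, and the distribution is invariant under the policy. We ask how much ergodicity is needed for an equilibrium to exist, and when its policy remains nearly optimal in the game with finitely many agents.

The theory of mean-field games began with the continuous-time models of Huang, Malham\'e, and Caines \cite{HMC} and of Lasry and Lions \cite{LL}. In discrete time it was preceded by the anonymous sequential games of Jovanovic and Rosenthal \cite{JR}. For discounted costs on Polish spaces, Saldi, Ba\c{s}ar, and Raginsky \cite{SBR} proved existence and approximation theorems that require no ergodicity.

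The average-cost theory is more restrictive. Wi\k{e}cek and Altman \cite{WA} treat finite state and action spaces. Biswas \cite{Bis} allows $\sigma$-compact state spaces and unbounded costs, for dynamics that do not depend on the population. He assumes geometric drift, Harris recurrence, and minorization on a compact set. Population-dependent dynamics are covered by Wi\k{e}cek \cite{Wie} on compact spaces and by Saldi \cite{Sal} on Polish spaces. Both assume that one nonzero measure $\lambda$ satisfies
\begin{equation}\label{minor}
p(\,\cdot\,|x,a,\mu)\ge\lambda(\,\cdot\,)\quad\text{for all states $x$, actions $a$, and population distributions $\mu$.}
\end{equation}
The same condition is used in later work on computation and learning \cite{AKS,ABS,ASAK}. It excludes nontrivial deterministic dynamics, periodic chains, and even a stable autoregression on the real line with nonzero coefficient and Gaussian noise.

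Our starting point is \cite{Sal}, where existence is proved for bounded costs and compact action spaces under \eqref{minor} and a geometric drift inequality. We weaken all four hypotheses. The decisive quantity is the span $\Delta(\mu)$, over initial states, of the optimal average cost when the population is frozen at $\mu$. Under continuity and Lyapunov conditions alone, Theorem~\ref{thm:MFE} gives a pair $(\pi^*,\mu^*)$ that is an equilibrium up to the error $\Delta(\mu^*)$. Hence an exact equilibrium exists if the span vanishes. No mixing rate and no solution of the average cost optimality equation is needed. Theorem~\ref{thm:sharp} is a converse: any bounded-cost control problem in our class with positive span can be the sole obstruction to existence.

The approximate Nash theorem of \cite{Sal} also assumes that the dynamics do not depend on the population. An example in \cite{Wie} shows that this assumption cannot simply be deleted, and the positive results for population-dependent dynamics in \cite{Wie,AKS} use Lipschitz conditions with small constants. For bounded costs, Theorem~\ref{thm:Nash} replaces these by continuity in total variation and a qualitative attraction property. It also lets the deviating agent observe the whole history of the game.

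Several ingredients of the proofs are known. The fixed point argument on state-action measures follows \cite{JR,SBR,Sal}, and the use of minimum pairs follows \cite{Kur} and \cite[Section~5.7]{HL96}. The central step is the upper semicontinuity in $\mu$ of the optimal cost from the worst initial state. For this we adapt Garsia's proof of the maximal ergodic theorem \cite{Gar} to the dynamic programming operator. The resulting statement is a controlled analogue of the semi-uniform ergodic theorems of \cite{Sch,SS}. Continuity of the average cost under weak perturbations of the kernel was studied in \cite{KRY}, under uniform ergodicity or equicontinuity of optimal policies.

Section~\ref{sec2} states the existence theorem and its converse, and Section~\ref{sec3} states the result for finitely many agents. The three theorems are proved in Sections~\ref{sec4}, \ref{sec5}, and~\ref{sec6}. Section~\ref{sec7} contains closing remarks.

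\medskip
\noindent\textbf{Notation.} For a Polish space $\sE$, the set $\P(\sE)$ of Borel probability measures carries the weak topology, and $C_b(\sE)$ is the space of bounded continuous functions. We write $\|f\|$ for the supremum norm, $\eta(f)$ for $\int f\,d\eta$, and $\|\eta-\eta'\|_{TV}=\sup_{\|f\|\le1}|\eta(f)-\eta'(f)|$. The first marginal of a measure $\nu$ on a product space is $\nu_1$. For a measure $\eta$ and a kernel $\pi$, we put $(\eta\otimes\pi)(dx,da)=\eta(dx)\pi(da|x)$. Measurable means Borel measurable.

\section{Mean-field games and mean-field equilibria}\label{sec2}

A game is given by Polish spaces $\sX$ of states and $\sA$ of actions, a measurable transition probability $p:\sX\times\sA\times\P(\sX)\to\P(\sX)$, and a measurable cost $c:\sX\times\sA\times\P(\sX)\to[0,\infty)$. For a state-measure $\mu\in\P(\sX)$, write
\[
c_\mu(x,a)=c(x,a,\mu),\qquad p_\mu f(x,a)=\int_\sX f(y)\,p(dy|x,a,\mu).
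\]
A \emph{strategy} selects the action $a(t)$ by a stochastic kernel that may depend on the whole history up to $x(t)$. A \emph{policy} is a stationary strategy $\pi(da|x)$, and $\Pi$ is the set of policies. If $x(0)\sim\eta$ and $x(t+1)\sim p(\,\cdot\,|x(t),a(t),\mu)$, the average cost of a strategy $\sigma$ is
\[
J_\mu(\sigma,\eta)=\limsup_{n\to\infty}\frac1n E^\sigma_\eta\biggl[\sum_{t=0}^{n-1}c(x(t),a(t),\mu)\biggr].
\]
We write $J_\mu(\sigma,x)$ when $\eta=\delta_x$.

\begin{definition}
A pair $(\pi,\mu)\in\Pi\times\P(\sX)$ is \emph{consistent} if
\[
\mu(\,\cdot\,)=\int_{\sX\times\sA}p(\,\cdot\,|x,a,\mu)\,\pi(da|x)\,\mu(dx).
\]
A consistent pair is an \emph{$\varepsilon$-mean-field equilibrium} if $J_\mu(\pi,\mu)\le J_\mu(\pi',\mu)+\varepsilon$ for all $\pi'\in\Pi$. For $\varepsilon=0$ it is a \emph{mean-field equilibrium}.
\end{definition}

The case $\varepsilon=0$ is the definition used in \cite{Sal}. Our standing assumption concerns only continuity and stability.

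\begin{assumption}\label{as1}
There are a function $w:\sX\times\sA\to[0,\infty)$ with compact sublevel sets, a measurable function $v:\sX\to[0,\infty)$, a continuous function $u:\sX\to[0,\infty)$, and constants $b,\kappa,M\ge0$ such that the sets
\[
\Xi=\{\nu\in\P(\sX\times\sA):\nu(w)\le b+\kappa M\},\qquad \P_c=\{\nu_1:\nu\in\Xi\}
\]
are nonempty and the following hold on $\sX\times\sA\times\P_c$.
\begin{itemize}
\item[(a)] $c$ is continuous.
\item[(b)] $p$ is weakly continuous.
\item[(c)] $p_\mu v(x,a)+w(x,a)\le v(x)+b+\kappa\,c_\mu(x,a)$.
\item[(d)] $u(x)/(1+w(x,a))$ is bounded, $p_\mu u(x,a)$ is finite and continuous in $(x,a,\mu)$, and
\[
\inf_{a\in\sA}\bigl[c_\mu(x,a)+p_\mu u(x,a)\bigr]\le u(x)+M.
\]
\end{itemize}
\end{assumption}

If $c$ is bounded, (d) holds automatically with $u=0$ and $M=\|c\|$. In general, (d) asks only that some choice of actions be stabilizing. For $\kappa=0$, condition (c) is a Foster drift inequality. If instead $c\ge w$, then (c) holds with $v=0$, $b=0$, and $\kappa=1$, whatever the dynamics. A similar combination of these two cases is used for diffusions in \cite{ABP}.

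Define
\[
J^*_\mu(x)=\inf_{\pi\in\Pi}J_\mu(\pi,x),\qquad \uJ(\mu)=\inf_{x\in\sX}J^*_\mu(x),\qquad \oJ(\mu)=\sup_{x\in\sX}J^*_\mu(x).
\]
We shall see that $\oJ\le M$ on $\P_c$. The \emph{span} at $\mu$ is $\Delta(\mu)=\oJ(\mu)-\uJ(\mu)$. Our main result is the following.

\begin{theorem}\label{thm:MFE}
Under Assumption~\ref{as1}, there is a consistent pair $(\pi^*,\mu^*)$ with $\mu^*\in\P_c$ such that
\begin{equation}\label{mainineq}
J_{\mu^*}(\pi^*,\mu^*)\le J_{\mu^*}(\sigma,\eta)+\Delta(\mu^*)
\end{equation}
for every strategy $\sigma$ and every $\eta\in\P(\sX)$. In particular, if $J^*_\mu(x)$ does not depend on $x$ for each $\mu\in\P_c$, then $(\pi^*,\mu^*)$ is a mean-field equilibrium and
\begin{equation}\label{minpair}
J_{\mu^*}(\pi^*,\mu^*)=\uJ(\mu^*).
\end{equation}
\end{theorem}

The next proposition helps to show that the span vanishes.

\begin{proposition}\label{prop:span}
Suppose that Assumption~\ref{as1} holds, and let $\mu\in\P_c$.
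\begin{itemize}
\item[(i)] The numbers $\uJ(\mu)$ and $\oJ(\mu)$ do not change if the infimum defining $J^*_\mu$ is taken over all strategies.
\item[(ii)] If, for every $\pi\in\Pi$, the kernel $\int_\sA p(\,\cdot\,|x,a,\mu)\,\pi(da|x)$ has at most one invariant probability measure, then $\Delta(\mu)=0$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:uni}
Suppose that Assumption~\ref{as1} holds and that, for each $\mu\in\P_c$, no policy has two invariant probability measures. Then a mean-field equilibrium exists.
\end{corollary}

This corollary contains \cite[Theorem~2.2]{Sal}. There $c$ is bounded and continuous, $p$ is weakly continuous, $\sA$ is compact, and $p_\mu w_0\le\alpha w_0+b_0$, where $\alpha\in(0,1)$ and $w_0\ge0$ has compact sublevel sets. Assumption~\ref{as1} then holds with
\[
w=w_0,\quad v=w_0/(1-\alpha),\quad b=b_0/(1-\alpha),\quad \kappa=0,\quad u=0,\quad M=\|c\|,
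\]
and \eqref{minor} makes invariant probability measures unique.

Uniqueness is not needed for the span to vanish. For instance, if $\sX$ and $\sA$ are finite and $c$ and $p$ are continuous, Assumption~\ref{as1} holds with $w=v=u=0$. It then suffices that each frozen model be weakly communicating \cite[Section~8.3]{Put}. The next example has an unbounded cost, a noncompact action space, and possibly no noise.

\begin{example}
On Euclidean state and action spaces, let
\[
x(t+1)=Ax(t)+Ba(t)+H(\mu)+\xi(t).
\]
Here $H$ is bounded and continuous, and the $\xi(t)$ are i.i.d.\ with finite second moment. Assume that $\bar A=A+BK$ has spectral radius less than one for some matrix $K$. Let $c$ be continuous, and suppose that, for $z=(x,a)$ and a constant $L$,
\[
L^{-1}|z|^2\le c_\mu(z)\le L(1+|z|^2),\qquad |c_\mu(z)-c_\mu(z')|\le L(1+|z|+|z'|)|z-z'|.
\]
Condition (c) holds with $w=|z|^2$, $v=0$, $b=0$, and $\kappa=L$. For (d), take $a=Kx$ and $u(x)=x^\top Qx$, where $Q-\bar A^\top Q\bar A$ is a sufficiently large multiple of the identity.

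Let $\pi$ have finite average cost from $x$, so that $E|z(t)|^2=O(t)$. Given another initial state $x'$, put $y_t=\bar A^t(x'-x)$. In state $x'(t)$, draw $a\sim\pi(\,\cdot\,|x'(t)-y_t)$ and play $a+Ky_t$. The resulting state-action process has the law of $z(t)+(y_t,Ky_t)$. Since $y_t$ decays geometrically, its average cost is $J_\mu(\pi,x)$. Proposition~\ref{prop:span}(i) gives $\Delta(\mu)=0$. Thus a mean-field equilibrium exists, with no convexity or smallness condition.
\end{example}

A particular game may have an equilibrium even though its span is positive; see Remark~\ref{rem:var}(i). The following theorem shows, however, that for bounded costs every control problem with positive span can obstruct existence.

\begin{theorem}\label{thm:sharp}
Let $(\sX,\sA,q,c_0)$ satisfy Assumption~\ref{as1}, where $c_0$ is bounded and neither $q$ nor $c_0$ depends on the state-measure. Suppose that its span $\Delta_0$ is positive, and let $\theta\in(0,1)$. Then there are constants $\ell,\varepsilon>0$ and $\tau\in(0,1)$, and a game satisfying Assumption~\ref{as1}, with states $(x,s)\in\sX\times\{0,1\}$, actions $(a,z)\in\sA\times\{0,1\}$, and cost $c_0(x,a)+\ell z$, such that:
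\begin{itemize}
\item[(i)] if $\mu(s=1)=\tau$, the transition probability is $q(\,\cdot\,|x,a)\otimes\delta_z$, and $\Delta(\mu)=\Delta_0$;
\item[(ii)] for every other $\mu$, the transition probability dominates a nonzero measure $\lambda_\mu$ that does not depend on the state or action, and $\Delta(\mu)=0$;
\item[(iii)] every consistent pair $(\pi,\mu)$ satisfies
\[
J_\mu(\pi,\mu)\ge\inf_{\pi'\in\Pi}J_\mu(\pi',\mu)+\theta\Delta(\mu)+\varepsilon.
\]
\end{itemize}
\end{theorem}

This game has no $\varepsilon'$-mean-field equilibrium for any $\varepsilon'<\varepsilon$. It also shows that the coefficient of $\Delta(\mu^*)$ in \eqref{mainineq} cannot be lowered. Starting from two absorbing states with costs $0$ and $1$, one obtains such a game with four states and two actions.

\section{Finite Player Game}\label{sec3}

Consider $N$ agents with states $x_i(t)$, actions $a_i(t)$, and empirical distribution $e_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)}$. The initial states are i.i.d.\ with law $\mu_0$. Given the history, the agents randomize independently. Their next states are then drawn independently from $p(\,\cdot\,|x_i(t),a_i(t),e_t)$. A strategy may now use the present and past states and the past actions of all agents, whereas a policy uses only the agent's own present state. Under a profile $\boldsymbol\sigma=(\sigma^1,\ldots,\sigma^N)$, Agent~$i$ pays
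\[
J_i^N(\boldsymbol\sigma)=\limsup_{T\to\infty}\frac1T E^{\boldsymbol\sigma}\biggl[\sum_{t=0}^{T-1}c(x_i(t),a_i(t),e_t)\biggr].
\]

\begin{definition}
A profile $\boldsymbol\sigma$ is an \emph{$\varepsilon$-Nash equilibrium} if $J_i^N(\boldsymbol\sigma)\le J_i^N(\boldsymbol\sigma_{-i},\sigma)+\varepsilon$ for every $i$ and every strategy $\sigma$ of Agent~$i$.
\end{definition}

For $\sE=\sX$ and $\sE=\sX\times\sA$, fix a metric for the weak topology on $\P(\sE)$ of the form
\[
d(\eta,\eta')=\sum_{j\ge1}2^{-j}|\eta(f_j)-\eta'(f_j)|,\qquad f_j\in C_b(\sE),\quad\|f_j\|\le1.
\]
Put
\[
\omega_p(r)=\sup\bigl\{\|p(\,\cdot\,|x,a,\mu)-p(\,\cdot\,|x,a,\mu')\|_{TV}:x\in\sX,\ a\in\sA,\ d(\mu,\mu')\le r\bigr\}.
\]
Given a consistent pair $(\pi^*,\mu^*)$, define the population map $\Phi$ and the distance $D$ to equilibrium by
\[
\Phi(\mu)=\int_{\sX\times\sA}p(\,\cdot\,|x,a,\mu)\,\pi^*(da|x)\,\mu(dx),\qquad D(\mu)=d(\mu\otimes\pi^*,\mu^*\otimes\pi^*).
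\]

\begin{assumption}\label{as2}
\leavevmode
\begin{itemize}
\item[(a)] $c$ is bounded, and Assumption~\ref{as1}(a)--(c) hold on all of $\sX\times\sA\times\P(\sX)$.
\item[(b)] $\omega_p(r)\to0$ as $r\to0$.
\item[(c)] $\frac1n\sum_{t=0}^{n-1}D(\Phi^t(\mu))\to0$ as $n\to\infty$, uniformly on compact subsets of $\P(\sX)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:Nash}
Let $(\pi^*,\mu^*)$ be a mean-field equilibrium satisfying \eqref{minpair} and Assumption~\ref{as2}. For each $\varepsilon>0$ there is $N(\varepsilon)$ such that $(\pi^*,\ldots,\pi^*)$ is an $\varepsilon$-Nash equilibrium for all $N\ge N(\varepsilon)$ and all $\mu_0\in\P(\sX)$.
\end{theorem}

This contains \cite[Theorem~3.3]{Sal}. In that setting $\omega_p=0$ and $\|\Phi^t(\mu)-\mu^*\|_{TV}\le2(1-\lambda(\sX))^t$. Moreover, average costs do not depend on the initial law, so every equilibrium satisfies \eqref{minpair}.

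If $\sX$ and $\sA$ are finite, then (a) implies (b), and (c) holds as soon as $\Phi^t(\mu)\to\mu^*$ for every $\mu$. Indeed, $\delta_{\mu^*}$ is then the only invariant probability measure of the continuous map $\Phi$, so time averages of continuous functions converge uniformly \cite[Theorem~6.19]{Wal}.

\section{Proof of Theorem~\ref{thm:MFE}}\label{sec4}

Assumption~\ref{as1} is in force throughout this section. The set $\Xi$ is convex, tight, and closed. Hence $\Xi$ and $\P_c$ are compact. We use two standard facts.
\begin{itemize}
\item[(F1)] If $\eta_k\to\eta$ in $\P(\sE)$ and $\mu_k\to\mu$ in $\P_c$, then $\eta_k\otimes\delta_{\mu_k}\to\eta\otimes\delta_\mu$. By the Portmanteau theorem, $\liminf_k\eta_k(\phi(\,\cdot\,,\mu_k))\ge\eta(\phi(\,\cdot\,,\mu))$ for every lower semicontinuous $\phi$ on $\sE\times\P_c$ that is bounded below.
\item[(F2)] Let $\eta$ be an invariant probability measure of a Markov kernel $P$, and let $f\in L^1(\eta)$. Then $\frac1n\sum_{t<n}P^tf$ converges $\eta$-a.e.\ to an integrable function whose integral is $\eta(f)$ \cite[Section~2.3]{HL03}. In particular, $P^nf/n\to0$ $\eta$-a.e.
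\end{itemize}

For $\mu\in\P(\sX)$, let
\[
G(\mu)=\Bigl\{\nu\in\P(\sX\times\sA):\nu_1(\,\cdot\,)=\int p(\,\cdot\,|x,a,\mu)\,\nu(dx,da)\Bigr\},\qquad C(\mu)=G(\mu)\cap\Xi.
\]
Both sets are convex. Every $\nu\in G(\mu)$ disintegrates as $\nu_1\otimes\pi$ with $\pi\in\Pi$. The measure $\nu_1$ is then invariant under $\pi$, and $J_\mu(\pi,\nu_1)=\nu(c_\mu)$. Given $\mu$, an initial state, and a strategy, the \emph{occupation measure} $\nu^n$ is the average of the laws of $(x(t),a(t))$ over $0\le t<n$.

\begin{lemma}\label{lem:occ}
\leavevmode
\begin{itemize}
\item[(i)] Let $\mu_k\to\mu$ in $\P_c$ and $\nu_k\in G(\mu_k)$, with $\limsup_k\nu_k(w)\le b+\kappa M$. Then $\{\nu_k\}$ is relatively compact. If $\nu_k\to\nu$, then $\nu\in C(\mu)$ and $\nu(c_\mu)\le\liminf_k\nu_k(c_{\mu_k})$.
\item[(ii)] Fix $\mu\in\P_c$, an initial state $x$, and a strategy. Whenever $\nu^n(c_\mu)<\infty$,
\begin{equation}\label{tight}
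\nu^n(w)\le v(x)/n+b+\kappa\,\nu^n(c_\mu).
\end{equation}
If $\nu^n(c_\mu)\to r<\infty$ along a subsequence, then a further subsequence converges to some $\nu\in G(\mu)$ with $\nu(c_\mu)\le r$ and $\nu(w)\le b+\kappa r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound on $\nu_k(w)$ gives tightness. For $f\in C_b(\sX)$, the function $p_\mu f(x,a)$ is bounded and jointly continuous. By (F1), the identity $\nu_k(p_{\mu_k}f)=(\nu_k)_1(f)$ passes to the limit. The bounds on $\nu(w)$ and $\nu(c_\mu)$ also follow from (F1).

(ii) By Assumption~\ref{as1}(c) and induction, $Ev(x(t))<\infty$ for $t\le n$. Taking expectations in that inequality and summing over $t<n$ gives \eqref{tight}. The subsequence is therefore tight. For $f\in C_b(\sX)$ we have $|\nu^n(p_\mu f)-\nu^n_1(f)|\le2\|f\|/n$, so each of its limit points lies in $G(\mu)$. The two bounds follow from (F1).
\end{proof}

Call a function $h:\sX\times\P_c\to\R$ \emph{admissible} if it is upper semicontinuous and bounded below, and $h(x,\mu)-u(x)$ is bounded above. Write $h_\mu=h(\,\cdot\,,\mu)$ and
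\[
T_\mu h_\mu(x)=\inf_{a\in\sA}\bigl[c_\mu(x,a)+p_\mu h_\mu(x,a)\bigr].
\]
The operator $T_\mu$ is monotone and commutes with the addition of constants. Assumption~\ref{as1}(d) says that $T_\mu u\le u+M$.

\begin{lemma}\label{lem:dp}
Let $h$ be admissible.
\begin{itemize}
\item[(i)] The function $(x,\mu)\mapsto T_\mu h_\mu(x)$ is admissible.
\item[(ii)] Fix $\mu\in\P_c$. Suppose that $T_\mu h_\mu\le h_\mu+\psi$, where $\psi:\sX\to[0,M]$ is upper semicontinuous. Then, for every $x\in\sX$ and $\delta>0$, there is $\nu\in G(\mu)$ such that
\[
\max\{J^*_\mu(x),\nu(c_\mu)\}\le\nu_1(\psi)+\delta,\qquad \nu(w)\le b+\kappa(M+\delta).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose a constant $L$ with $h\le u+L$, and write
\[
p_\mu h_\mu=p_\mu u+L-p_\mu(u+L-h_\mu).
\]
The function $p_\mu u$ is continuous in $(x,a,\mu)$. By (F1), $p_\mu(u+L-h_\mu)$ is lower semicontinuous. Hence $c_\mu+p_\mu h_\mu$ is jointly upper semicontinuous, and so is its infimum over $a$. Finally, $\inf h\le T_\mu h_\mu\le u+L+M$.

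(ii) Let $(a_j)$ be a dense sequence in $\sA$. For each state $y$, the set
\[
\{a:c_\mu(y,a)+p_\mu h_\mu(y,a)<T_\mu h_\mu(y)+\delta\}
\]
is nonempty and open. Let $f(y)$ be the first $a_j$ in this set. Then $f$ is measurable, and
\[
c_\mu(y,f(y))+p_\mu h_\mu(y,f(y))\le h_\mu(y)+\psi(y)+\delta.
\]
Use the deterministic policy $f$ from $x$. Taking expectations and summing gives
\begin{equation}\label{sum}
\nu^n(c_\mu)\le\frac{h_\mu(x)-\inf h}{n}+\nu^n_1(\psi)+\delta.
\end{equation}
In particular, $J_\mu(f,x)\le M+\delta$. Apply Lemma~\ref{lem:occ}(ii) along a subsequence on which $\nu^n(c_\mu)\to J_\mu(f,x)$. The limit $\nu\in G(\mu)$ satisfies $\nu(c_\mu)\le J_\mu(f,x)$ and the stated bound on $\nu(w)$. Since $\psi$ is upper semicontinuous, \eqref{sum} gives $J^*_\mu(x)\le J_\mu(f,x)\le\nu_1(\psi)+\delta$.
\end{proof}

Define $W_n(x,\mu)=T_\mu^nu(x)$ for $n\ge0$. These functions are admissible, and $0\le W_n\le u+nM$. By successive conditioning, every strategy satisfies
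\begin{equation}\label{finite}
W_n(x,\mu)\le E^\sigma_x\biggl[\sum_{t=0}^{n-1}c_\mu(x(t),a(t))+u(x(n))\biggr].
\end{equation}
The functions
\[
g_\mu(x)=\liminf_{n\to\infty}\frac{W_n(x,\mu)}n,\qquad \bar g_\mu(x)=\limsup_{n\to\infty}\frac{W_n(x,\mu)}n
\]
are measurable and take values in $[0,M]$. We also put
\[
\rho(\mu)=\inf_{\nu\in C(\mu)}\nu(c_\mu).
\]

\begin{lemma}\label{lem:min}
Let $\mu\in\P_c$.
\begin{itemize}
\item[(i)] $\oJ(\mu)\le M$ and $\rho(\mu)\le M$, and the infimum defining $\rho(\mu)$ is attained.
\item[(ii)] $J_\mu(\sigma,\eta)\ge\rho(\mu)$ and $J_\mu(\sigma,x)\ge g_\mu(x)$ for all strategies $\sigma$, all $\eta$, and all $x$.
\item[(iii)] If $\eta^0\otimes\pi^0\in C(\mu)$ attains $\rho(\mu)$, then $\bar g_\mu(x)\le J_\mu(\pi^0,x)=\rho(\mu)$ for $\eta^0$-a.e.\ $x$. In particular, $\uJ(\mu)=\rho(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:dp}(ii) with $h=u$, $\psi=M$, and $\delta=1/k$. Letting $k\to\infty$ gives $\oJ(\mu)\le M$. By Lemma~\ref{lem:occ}(i), it also gives an element of $C(\mu)$ with cost at most $M$. The same lemma, applied to a minimizing sequence, shows that the infimum is attained.

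(ii) Fix an initial state $x$, and let $r=\liminf_n\nu^n(c_\mu)$. If $r>M$, then $r\ge\rho(\mu)$ by (i). If $r\le M$, Lemma~\ref{lem:occ}(ii) gives an element of $C(\mu)$ with cost at most $r$, so again $r\ge\rho(\mu)$. Integration over $x$ and Fatou's lemma prove the first inequality.

For the second, we may assume that $J_\mu(\sigma,x)<\infty$. By \eqref{tight} and Assumption~\ref{as1}(d), the averages $\nu^n_1(u)$ are bounded. Hence $Eu(x(n))$ is bounded along a subsequence. Dividing \eqref{finite} by $n$ along that subsequence gives $g_\mu(x)\le J_\mu(\sigma,x)$.

(iii) By (F2), $\int J_\mu(\pi^0,x)\,\eta^0(dx)=\rho(\mu)$. The integrand is at least $\rho(\mu)$ by (ii), so it equals $\rho(\mu)$ a.e. Assumption~\ref{as1}(d) gives $u\in L^1(\eta^0)$. Thus $E^{\pi^0}_xu(x(n))/n\to0$ a.e.\ by (F2), and \eqref{finite} gives the bound on $\bar g_\mu$.
\end{proof}

The next proposition is the core of the argument. It turns an almost everywhere bound for one frozen problem into a bound for all initial states of nearby problems.

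\begin{proposition}\label{prop:key}
Let $\mu\in\P_c$ and $r>0$. Suppose that $\nu_1(\{g_\mu\ge r\})=0$ for every $\nu\in C(\mu)$. Then $\limsup_k\oJ(\mu_k)\le r$ whenever $\mu_k\to\mu$ in $\P_c$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:min}(i), we may assume that $r\le M$. For $k\ge1$, define
\begin{align*}
h^k(x,\mu')&=\min_{0\le n<k}\bigl[W_n(x,\mu')-nr\bigr],\\
F_k&=\bigl\{(x,\mu')\in\sX\times\P_c:W_n(x,\mu')-nr\ge u(x)\text{ for }1\le n\le k\bigr\}.
\end{align*}
Each $h^k$ is admissible, and $h^k\le W_0=u$. The sets $F_k$ are closed and decrease with $k$. We claim that
\begin{equation}\label{garsia}
T_{\mu'}h^k_{\mu'}(x)\le h^k(x,\mu')+r+(M-r)1_{F_k}(x,\mu').
\end{equation}
If $(x,\mu')\in F_k$, then $h^k(x,\mu')=u(x)$, and the claim follows from
\[
T_{\mu'}h^k_{\mu'}(x)\le T_{\mu'}u(x)\le u(x)+M.
\]
Suppose that $(x,\mu')\notin F_k$. Monotonicity of $T_{\mu'}$ gives
\[
T_{\mu'}h^k_{\mu'}(x)\le r+\min_{1\le n\le k}\bigl[W_n(x,\mu')-nr\bigr].
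\]
The minimum on the right is less than $u(x)=W_0(x,\mu')$. It therefore equals the minimum over $0\le n\le k$, which is at most $h^k(x,\mu')$. This proves \eqref{garsia}.

Choose $x_k$ with $J^*_{\mu_k}(x_k)\ge\oJ(\mu_k)-1/k$. By \eqref{garsia} and Lemma~\ref{lem:dp}(ii), there is $\nu_k\in G(\mu_k)$ with $\nu_k(w)\le b+\kappa(M+1/k)$ and
\[
\oJ(\mu_k)\le r+\frac2k+(M-r)\bigl((\nu_k)_1\otimes\delta_{\mu_k}\bigr)(F_k).
\]
By Lemma~\ref{lem:occ}(i), there is a subsequence along which $\oJ(\mu_k)$ tends to its upper limit and $\nu_k\to\nu\in C(\mu)$. Fix $L$. The set $F_L$ is closed and contains $F_k$ for $k\ge L$, so (F1) gives
\[
\limsup_{k\to\infty}\oJ(\mu_k)\le r+(M-r)\,\nu_1(\{x:(x,\mu)\in F_L\}).
\]
As $L\to\infty$, the sets on the right decrease to a subset of $\{g_\mu\ge r\}$, which is $\nu_1$-null.
\end{proof}

\begin{proposition}\label{prop:usc}
The function $\oJ$ is upper semicontinuous on $\P_c$, and $\oJ(\mu)=\sup_xg_\mu(x)$.
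\end{proposition}

\begin{proof}
Proposition~\ref{prop:key} applies to every $r>\sup_xg_\mu(x)$. Together with Lemma~\ref{lem:min}(ii), it gives
\[
\limsup_{k\to\infty}\oJ(\mu_k)\le\sup_xg_\mu(x)\le\oJ(\mu)
\]
whenever $\mu_k\to\mu$. The constant sequence $\mu_k=\mu$ gives the equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MFE}]
For $\nu\in\Xi$, let
\[
\Gamma(\nu)=\bigl\{\nu'\in C(\nu_1):\nu'(c_{\nu_1})\le\oJ(\nu_1)\bigr\}\subset\Xi.
\]
This set is convex. It is nonempty because $\rho(\nu_1)=\uJ(\nu_1)\le\oJ(\nu_1)$ and $\rho(\nu_1)$ is attained. The graph of $\Gamma$ is closed by Lemma~\ref{lem:occ}(i) and Proposition~\ref{prop:usc}.

The Kakutani--Fan--Glicksberg theorem \cite[Corollary~17.55]{AB} provides a fixed point for any correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself that has closed graph and nonempty convex values. We apply it to $\Xi$, viewed as a subset of the finite signed measures with the weak topology. Write the fixed point as $\nu^*=\mu^*\otimes\pi^*$. Since $\nu^*\in C(\mu^*)$, the pair $(\pi^*,\mu^*)$ is consistent and $\mu^*\in\P_c$. By Lemma~\ref{lem:min},
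\[
\uJ(\mu^*)\le J_{\mu^*}(\pi^*,\mu^*)=\nu^*(c_{\mu^*})\le\oJ(\mu^*)=\rho(\mu^*)+\Delta(\mu^*)\le J_{\mu^*}(\sigma,\eta)+\Delta(\mu^*).
\]
This gives \eqref{mainineq}, and it gives \eqref{minpair} when $\Delta(\mu^*)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
(i) By Lemma~\ref{lem:min}(ii),
\[
\max\{\rho(\mu),g_\mu(x)\}\le\inf_\sigma J_\mu(\sigma,x)\le J^*_\mu(x).
\]
Take the infimum and the supremum over $x$, and use Lemma~\ref{lem:min}(iii) and Proposition~\ref{prop:usc}.

(ii) We use a submartingale property of average costs; compare \cite{Yu}. For every action $a$,
\[
W_{n+1}(x,\mu)\le c_\mu(x,a)+\int W_n(y,\mu)\,p(dy|x,a,\mu).
\]
Since $W_n/n\le u+M$ and $p_\mu u<\infty$, the reverse Fatou lemma gives $\bar g_\mu(x)\le p_\mu\bar g_\mu(x,a)$. By Jensen's inequality, the bounded function $\phi=(\bar g_\mu-\rho(\mu))^+$ also satisfies $\phi(x)\le p_\mu\phi(x,a)$. Put $B=\{\phi>0\}$.

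Take any $\eta\otimes\pi\in C(\mu)$, and run the corresponding stationary chain. Since $\phi\ge0$,
\[
E\bigl[(\phi(x(1))-\phi(x(0)))^2\bigr]=2E\bigl[\phi(x(0))^2\bigr]-2E\bigl[\phi(x(0))\phi(x(1))\bigr]\le0.
\]
Hence $1_B(x(1))=1_B(x(0))$ a.s. If $\eta(B)>0$, it follows that $\eta(\,\cdot\,|B)$ is invariant under $\pi$. Let $\eta^0\otimes\pi^0$ attain $\rho(\mu)$, so that $\eta^0(B)=0$ by Lemma~\ref{lem:min}(iii). The policy equal to $\pi$ on $B$ and to $\pi^0$ outside $B$ then has the two invariant probability measures $\eta(\,\cdot\,|B)$ and $\eta^0$. This contradicts the hypothesis, so $\eta(B)=0$.

Proposition~\ref{prop:key} therefore applies to every $r>\rho(\mu)$. With $\mu_k=\mu$, it gives $\oJ(\mu)\le\rho(\mu)=\uJ(\mu)$.
\end{proof}

\begin{remark}\label{rem:var}
The argument has two useful variants.

(i) Suppose, in addition to Assumption~\ref{as1}, that $p$ does not depend on $\mu$ and that $c/(1+w)$ is bounded. Then an equilibrium exists whatever the span. Indeed, $C(\mu)$ does not depend on $\mu$, and $\mu\mapsto\nu(c_\mu)$ is continuous for each $\nu\in\Xi$ by dominated convergence. So $\rho$ is upper semicontinuous, and it can replace $\oJ$ in the definition of $\Gamma$.

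(ii) Suppose that $\kappa=0$ and that, for every $\delta>0$, there is $m$ with $c\le m+\delta w$ on $\sX\times\sA\times\P_c$. This is the type of growth allowed in \cite{Bis}. Then Theorem~\ref{thm:MFE} and Proposition~\ref{prop:span} hold without condition (d). Indeed, the cost $\min\{c,m\}$ satisfies Assumption~\ref{as1} with the same set $\Xi$. By \eqref{tight}, this truncation changes each $J_\mu(\sigma,x)$ by at most $\delta b$. The same is true of $\nu(c_\mu)$ for $\nu\in\Xi$. Thus $\oJ$, $\uJ$, and $\rho$ are uniform limits of their truncated versions. Upper semicontinuity of $\oJ$, the relations $\uJ(\mu)=\rho(\mu)\le J_\mu(\sigma,\eta)$, and Proposition~\ref{prop:span} pass to the limit. The fixed point argument is unchanged.
\end{remark}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec5}

The idea is to add rare restarts whose destination depends on $z$. Because the span is positive, these restarts have a large effect on the average cost however rare they are. We use them to penalize whichever value of $z$ is too popular.

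Since $c_0$ is bounded, we may enlarge $b$ and assume that $\kappa=0$, $u=0$, and $M=\|c_0\|$. Then $w(x,a)\le v(x)+b$ for all $a$, so $\sA$ is compact. We omit the state-measure from the notation $W_n$, $g$, and $J^*$ for the given model.

For $\gamma\in(0,1)$, consider the normalized discounted value
\[
U_\gamma(x)=\inf_\sigma\gamma\sum_{t\ge0}(1-\gamma)^tE^\sigma_xc_0(x(t),a(t)).
\]
For a bounded continuous cost, a weakly continuous kernel, and a compact action space, $U_\gamma$ belongs to $C_b(\sX)$ and satisfies
\begin{equation}\label{bell}
U_\gamma(x)=\min_{a\in\sA}\bigl[\gamma c_0(x,a)+(1-\gamma)\,qU_\gamma(x,a)\bigr],
\end{equation}
with a measurable minimizer $f_\gamma$ \cite[Chapter~9]{BS}. If $S_n$ is the expected cost of the first $n$ stages under a strategy, its normalized discounted cost is $\gamma^2\sum_{n\ge1}(1-\gamma)^{n-1}S_n$. This is a weighted average of the numbers $S_n/n$, and each weight tends to zero with $\gamma$. Since $S_n\ge W_n(x)$, we obtain
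\[
g(x)\le\liminf_{\gamma\downarrow0}U_\gamma(x)\le\limsup_{\gamma\downarrow0}U_\gamma(x)\le J^*(x).
\]

Choose $\ell\in(\theta\Delta_0,\Delta_0)$ and $\tau\in(0,1)$ with $\ell\tau>\theta\Delta_0$. By Proposition~\ref{prop:usc}, there are states $x^+$ and $x^-$ with $g(x^+)-J^*(x^-)>\ell$. Hence there are $\chi,\gamma_0\in(0,1)$ and $\delta>0$ such that
\begin{equation}\label{gap}
\chi\bigl(U_\gamma(x^+)-U_\gamma(x^-)\bigr)\ge\ell+\delta\qquad\text{for }0<\gamma\le\gamma_0.
\end{equation}

For $\mu\in\P(\sX\times\{0,1\})$, put
\[
m(\mu)=\mu(s=1)-\tau,\qquad\gamma(\mu)=\gamma_0|m(\mu)|,\qquad z(\mu)=1_{\{m(\mu)>0\}}.
\]
Define the restart law
\[
R_{z,\mu}=\begin{cases}\chi\delta_{x^+}+(1-\chi)\delta_{x^-}&\text{if }z=z(\mu),\\ \delta_{x^-}&\text{otherwise,}\end{cases}
\]
and the transition probability
\[
p(\,\cdot\,|(x,s),(a,z),\mu)=(1-\gamma(\mu))\,q(\,\cdot\,|x,a)\otimes\delta_z+\gamma(\mu)\,R_{z,\mu}\otimes\bigl(\tau\delta_1+(1-\tau)\delta_0\bigr).
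\]
This kernel is weakly continuous, because $\gamma$ is continuous and vanishes wherever $z(\mu)$ is not locally constant. Assumption~\ref{as1} holds with the same $v$ and $w$, with $b$ increased by $v(x^+)+v(x^-)$, and with $M$ increased by $\ell$.

If $m(\mu)=0$, there are no restarts. Each policy of the new model then induces a strategy of the given model whose cost is no larger. Conversely, each policy of the given model can be played with $z=0$ at the same cost. Proposition~\ref{prop:span}(i) gives $\Delta(\mu)=\Delta_0$, which proves (i).

If $m(\mu)\ne0$, the kernel dominates $\lambda_\mu=\gamma(\mu)(1-\chi)\tau\,\delta_{(x^-,1)}$. Every policy then forgets its initial state geometrically fast in total variation. Since the cost is bounded, $\Delta(\mu)=0$. This proves (ii).

For (iii), let $(\pi,\mu)$ be consistent, and abbreviate $m=m(\mu)$ and $\gamma=\gamma(\mu)$. Under $\mu\otimes\pi$, let $\bar\nu$ be the law of $(x,a)$ and let $\beta$ be the probability that $z=1$. Then $J_\mu(\pi,\mu)=\bar\nu(c_0)+\ell\beta$. Consistency in the second coordinate gives $\mu(s=1)=(1-\gamma)\beta+\gamma\tau$, that is,
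\begin{equation}\label{sign}
m=(1-\gamma)(\beta-\tau).
\end{equation}

\emph{Case $m=0$.} Here $\beta=\tau$ and $\bar\nu_1=\int q\,d\bar\nu$. Write $\bar\nu=\bar\nu_1\otimes\bar\pi$. The policy that draws $a$ from $\bar\pi$ and plays $z=0$ has cost $\bar\nu(c_0)$ from $\mu$. It saves $\ell\tau$.

\emph{Case $m\ne0$.} Let $\varphi$ be the probability that $z=z(\mu)$. By \eqref{sign}, $\varphi=\beta>\tau$ if $m>0$, and $\varphi=1-\beta>1-\tau$ if $m<0$. Consistency in the first coordinate reads
\[
\bar\nu_1=(1-\gamma)\int q\,d\bar\nu+\gamma\zeta,\qquad\zeta=\varphi\chi\,\delta_{x^+}+(1-\varphi\chi)\,\delta_{x^-}.
\]
Integrating $U_\gamma\le\gamma c_0+(1-\gamma)qU_\gamma$ against $\bar\nu$ therefore gives $\bar\nu(c_0)\ge\zeta(U_\gamma)$. By \eqref{gap},
\begin{equation}\label{lower}
J_\mu(\pi,\mu)\ge U_\gamma(x^-)+\varphi(\ell+\delta)+\ell\beta.
\end{equation}

Let $\pi'$ play $a=f_\gamma(x)$ and $z=1-z(\mu)$. Its first coordinate has the kernel
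\[
P'(\,\cdot\,|x)=(1-\gamma)q(\,\cdot\,|x,f_\gamma(x))+\gamma\delta_{x^-}.
\]
By \eqref{bell}, the bounded function $h=U_\gamma/\gamma$ satisfies $c_0(x,f_\gamma(x))+P'h(x)=h(x)+U_\gamma(x^-)$. Summing along the chain gives
\[
J_\mu(\pi',\mu)=U_\gamma(x^-)+\ell\,(1-z(\mu)).
\]
We have $z(\mu)=1$ when $m>0$, and $\varphi+\beta=1$ when $m<0$. In both cases, \eqref{lower} shows that $\pi'$ saves at least $\varphi\delta$.

Thus (iii) holds with $\varepsilon=\min\{\ell\tau-\theta\Delta_0,\ \delta\tau,\ \delta(1-\tau)\}$. \qed

\section{Proof of Theorem~\ref{thm:Nash}}\label{sec6}

By symmetry, it suffices to consider deviations of Agent~1. Throughout this section, Agents $2,\ldots,N$ use $\pi^*$.

Put $b'=b+\kappa\|c\|$, and let $\K_R=\{\nu_1:\nu\in\P(\sX\times\sA),\ \nu(w)\le R\}$, which is compact. As in \eqref{tight}, conditionally on the initial states,
\[
\frac1T\sum_{t<T}Ew(x_i(t),a_i(t))\le\frac{v(x_i(0))}T+b'\qquad\text{for every }i.
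\]
If $e_t\notin\K_R$, then $\frac1N\sum_iw(x_i(t),a_i(t))>R$. Apply Markov's inequality conditionally on the initial states, and then the reverse Fatou lemma. For every $\mu_0$ and every strategy of Agent~1, this gives
\begin{equation}\label{Ntight}
\begin{aligned}
\limsup_{T\to\infty}\frac1T\sum_{t<T}P\bigl(w(x_1(t),a_1(t))>R\bigr)&\le\frac{b'}R,\\
\limsup_{T\to\infty}\frac1T\sum_{t<T}P(e_t\notin\K_R)&\le\frac{b'}R.
\end{aligned}
\end{equation}

We first show that one agent cannot move the population away from $\mu^*$. The finite-time estimate below is of the kind used in \cite{SBR}. The passage to long times through attraction is familiar for uncontrolled particle systems \cite{BL}.

\begin{proposition}\label{prop:conc}
Let $\epsilon(N)$ be the supremum of $\limsup_T\frac1T\sum_{t<T}ED(e_t)$ over all $\mu_0$ and all strategies of Agent~1. Then $\epsilon(N)\to0$ as $N\to\infty$.
\end{proposition}

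\begin{proof}
Define $r_0(N)=0$ and
\[
r_{t+1}(N)=\frac3{\sqrt N}+\omega_p\bigl(\sqrt{r_t(N)}\bigr)+2\sqrt{r_t(N)}+r_t(N).
\]
By Assumption~\ref{as2}(b), $r_t(N)\to0$ as $N\to\infty$ for each $t$. Start from arbitrary deterministic states, and put $m_t=\Phi^t(e_0)$. We claim that
\begin{equation}\label{lln}
E|e_t(f)-m_t(f)|\le r_t(N)\quad\text{for all measurable $f$ with }\|f\|\le1.
\end{equation}
This is clear for $t=0$. Assume it for $t$, and write $P_\mu f(x)=\int p_\mu f(x,a)\,\pi^*(da|x)$. Then
\[
e_{t+1}(f)-m_{t+1}(f)=\bigl[e_{t+1}(f)-e_t(P_{e_t}f)\bigr]+e_t(P_{e_t}f-P_{m_t}f)+(e_t-m_t)(P_{m_t}f).
\]

The first term is the average over $i$ of $f(x_i(t+1))-P_{e_t}f(x_i(t))$. Given the history up to the states at time $t$, the summands with $i\ge2$ are independent and centered, with variance at most one. The summand with $i=1$ is bounded by $2$. So the expected absolute value of the first term is at most $N^{-1/2}+2/N\le3N^{-1/2}$.

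The second term is bounded by $\omega_p(d(e_t,m_t))\le2$. The induction hypothesis gives $Ed(e_t,m_t)\le r_t(N)$. By Markov's inequality, the expected absolute value of this term is at most $\omega_p(\sqrt{r_t(N)})+2\sqrt{r_t(N)}$.

The third term contributes at most $r_t(N)$, because the function $P_{m_t}f$ is not random. This proves \eqref{lln}.

Apply \eqref{lln} to the functions $\int f_j(x,a)\,\pi^*(da|x)$, where the $f_j$ define $d$ on $\P(\sX\times\sA)$. We obtain $ED(e_t)\le D(m_t)+r_t(N)$. The continuation of a strategy after any history is again a strategy, so this estimate can be used conditionally on the history at any time $s$. Since $D\le2$,
\[
\frac1n\sum_{t<n}ED(e_{s+t})\le r_n(N)+\sup_{\mu\in\K_R}\frac1n\sum_{t<n}D(\Phi^t(\mu))+2P(e_s\notin\K_R).
\]
Average over $s<T$ and let $T\to\infty$. By \eqref{Ntight},
\[
\epsilon(N)\le r_n(N)+\sup_{\mu\in\K_R}\frac1n\sum_{t<n}D(\Phi^t(\mu))+\frac{2b'}R.
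\]
Now let $N\to\infty$, then $n\to\infty$ using Assumption~\ref{as2}(c), and finally $R\to\infty$.
\end{proof}

For each $N$, take an arbitrary initial law $\mu_0^N$ and an arbitrary strategy $\sigma^N$ of Agent~1. Let $J^N=J_1^N(\sigma^N,\pi^*,\ldots,\pi^*)$. We shall prove that
\begin{equation}\label{goal}
\liminf_{N\to\infty}J^N\ge\uJ(\mu^*),\qquad\text{and}\qquad J^N\to\uJ(\mu^*)\ \text{ if }\sigma^N=\pi^*\text{ for all }N.
\end{equation}

Let $\Theta^N$ be the average over $t<T_N$ of the laws of $(x_1(t),a_1(t),e_t)$. By the definitions of $J^N$ and $\epsilon(N)$ and by \eqref{Ntight}, we can choose $T_N\ge N$ so that
\[
|\Theta^N(c)-J^N|\le\frac1N,\qquad\Theta^N(D)\le\epsilon(N)+\frac1N,\qquad\Theta^N(w>R)\le\frac{b'+1}R\quad(R=1,\ldots,N).
\]
The marginals of $\Theta^N$ on $\sX\times\sA$ are tight. By Proposition~\ref{prop:conc}, its marginals on $\P(\sX)$ converge to $\delta_{\mu^*}$. Every subsequence therefore has a further subsequence along which $\Theta^N\to\nu\otimes\delta_{\mu^*}$ for some $\nu$. Along it, $J^N\to\nu(c_{\mu^*})$.

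For $f\in C_b(\sX)$, a telescoping sum gives
\[
\biggl|\int\bigl[p_\mu f(x,a)-f(x)\bigr]\,\Theta^N(dx,da,d\mu)\biggr|\le\frac{2\|f\|}{T_N}.
\]
The integrand is bounded and continuous, so $\nu\in G(\mu^*)$. Write $\nu=\eta\otimes\pi$. By (F2),
\[
\nu(c_{\mu^*})=\int J_{\mu^*}(\pi,x)\,\eta(dx)\ge\uJ(\mu^*).
\]
This proves the first part of \eqref{goal}.

If $\sigma^N=\pi^*$, the agents are exchangeable, and the law of $(x_1(t),a_1(t))$ is $E[e_t\otimes\pi^*]$. The marginal of $\Theta^N$ on $\sX\times\sA$ is then within $d$-distance $\Theta^N(D)$ of $\mu^*\otimes\pi^*$. Hence $\nu=\mu^*\otimes\pi^*$, and the second part of \eqref{goal} follows from \eqref{minpair}.

If the theorem failed for some $\varepsilon>0$, then for infinitely many $N$ there would be an initial law and a deviation saving more than $\varepsilon$. This contradicts \eqref{goal}. \qed

\section{Conclusion}\label{sec7}

Under continuity and Lyapunov conditions, an average-cost mean-field game on Polish spaces has a stationary equilibrium up to an error equal to the span of the optimal average cost, and this bound cannot be improved. Minorization can therefore be replaced by the requirement that the optimal average cost of each frozen problem not depend on the initial state. For bounded costs, the equilibrium gives approximate Nash equilibria of large finite games under the continuity and attraction conditions of Assumption~\ref{as2}.

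Theorem~\ref{thm:sharp} concerns stationary equilibria only. We do not know whether games with positive span always have approximate equilibria with a time-dependent population flow.

\end{document}
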